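# Linear-chain conditional random fields, hidden Markov models, and the cost of generative training

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every linear-chain conditional random field (LC-CRF) is the posterior of a hidden Markov model (HMM), provided that the law of the observations may be chosen freely. Maximum likelihood does not leave this freedom, and we determine how many hidden states are needed to make up for its loss. First, we construct LC-CRFs of polynomial size, observed through $N$ fair bits, for which no HMM or probabilistic circuit of size $\exp(N/\log^{10}N)$ fits the data asymptotically better than the plain HMM. With probability as close to one as desired, the LC-CRF gets every label right and the maximum likelihood model gets every label wrong. Second, we fix a homogeneous LC-CRF with $K$ labels and a positive Markov source. For almost all potentials, the number of states needed to approximate the joint law within $\varepsilon$ is of exact order $\log^{K-1}(N/\varepsilon)$. This order is attained by HMMs whose posterior is exactly the LC-CRF.

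## 1. Introduction

Let $x=x_{1:N}$ be a sequence of labels in a set $\Lambda$ with $K\ge2$ elements, and let $y=y_{1:N}$ be a sequence of observations in a finite set $\Omega$. A *plain HMM* is a law

$$Q(x,y)=Q(x_1)Q(y_1|x_1)\prod_{i=2}^N Q(x_i|x_{i-1})Q(y_i|x_i),\tag{1.1}$$

whose kernels may depend on $i$. An LC-CRF [1, 2] is a conditional law

$$q(x|y)=\frac{w(x,y)}{\kappa(y)},\qquad w(x,y)=\exp\Big[\sum_{i<N}V_i(x_i,x_{i+1})+\sum_{i\le N}U_i(x_i,y_i)\Big],\tag{1.2}$$

with finite potentials and $\kappa(y)=\sum_xw(x,y)$. The MAP classifier of a model returns the most probable label sequence given $y$. Its MPM classifier returns the most probable label at each site.

Azeraf, Monfrini and Pieczynski [3] proved that (1.2) is always the posterior of a plain HMM. Related equivalences appear in [4, 5]. The HMM of [3] is proportional to $w$, so its observations have a law proportional to $\kappa$. In an application, however, the observations come with a law $r$ of their own, and the data follow

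$$P(x,y)=r(y)\,q(x|y).\tag{1.3}$$

With unlimited data, generative training by maximum likelihood minimizes the Kullback–Leibler divergence $D(P\|Q)$. It has no reason to select the HMM of [3]. The usual remedy is to enlarge the model with auxiliary hidden variables, as in triplet Markov chains [6]. We ask how far the model must be enlarged.

**Definition 1**

(i) An *HMM with $n$ states* consists of a Markov chain $S_{1:N}$ on $n$ states and of pairs $(X_i,Y_i)$ that are independent given the chain, with laws depending on $i$ and $S_i$. The transitions may depend on $i$.

(ii) A *circuit* is a rooted acyclic graph whose nodes compute functions of subsets of the $2N$ variables, called their scopes. A leaf is a nonnegative function of one variable. A sum node is a nonnegative combination of nodes with a common scope. A product node multiplies two nodes with disjoint scopes. The root has full scope and computes a law $Q(x,y)$. The *size* is the number of nodes.

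These circuits are also known as sum-product networks [7]. They represent HMMs, latent trees and probabilistic context-free grammars with polynomial overhead.

We obtain two results.

(a) *In general, auxiliary variables are useless until the model is exponentially large.*

Theorem 1 gives LC-CRFs, with $r$ uniform on $\{0,1\}^N$, for which the best circuit of size $\exp(N/\log^{10}N)$ is asymptotically the best plain HMM. Its accuracy is at most $\varepsilon$, whereas that of the LC-CRF is at least $1-\varepsilon$. The size bound is optimal up to the logarithms in the exponent.

It has long been known that generative training of a fixed, misspecified model can lose accuracy [8]. Separations are also known for learners that must model each class separately [9], and there are lower bounds on the expressiveness of circuits [10]. To our knowledge, Theorem 1 is the first result that identifies the maximum likelihood fit over all circuits of nearly exponential size and shows that its classifier fails. The obstruction is related to multiparty set disjointness under product distributions [11].

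(b) *For a fixed homogeneous LC-CRF the cost is polylogarithmic, with exponent exactly $K-1$.*

For almost every homogeneous LC-CRF and every positive Markov source, Theorems 2 and 3 give

$$\min_{Q\text{ with }n\text{ states}}\ \frac1N D(P\|Q)=\exp\big[-\Theta(n^{1/(K-1)})\big]\tag{1.4}$$

for large $n$ and $N\ge Cn^{1/(K-1)}$. The closest earlier results quantize the filter of an HMM, which costs a power of the inverse accuracy [12, 13]. Feng and Meng [13] show, for two-state sources, that such a power is necessary when the state is determined by the past outputs. Quantization would likewise give a power of $N/\varepsilon$ here. Our hidden states index Taylor coefficients instead.

We write $\|\cdot\|_{TV}$ for total variation distance. The letters $C,c$ denote positive constants that may change from line to line.

## 2. Generative training below exponential size

In this section $r$ is uniform on $\{0,1\}^N$, and limits are taken as $N\to\infty$. Fix positive integers $\mu,s$, and let $\Pi$ be a Poisson variable with mean $\mu$. Put

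$$p=\lceil\log_2(N\log N)\rceil,\qquad k=\mu2^p,\qquad m=p^3 .$$

A partition of $\{1,\dots,N\}$ is *fine* if it has at most $m+1$ parts, each with at most $2N/m$ sites.

We will choose $p$-element sets of sites $C_1,\dots,C_k$, called *patterns*. Pattern $a$ *occurs* in $y$ if $y_i=1$ for all $i\in C_a$. Let $Z(y)\subset\{1,\dots,k\}$ be the set of patterns that occur, and let $T=|Z|$. We need three lemmas.

**Lemma 1.** *For large $N$, the patterns can be chosen so that:*

*(i) every site belongs to at most $2kp/N$ patterns;*

*(ii) for every fine partition, at most $2kp^{-1/4}$ patterns have two sites in one part;*

*(iii) under $r$, $T$ converges in law to $\Pi$, and $E_rT^{2s}$ stays bounded.*

**Proof of Lemma 1.** Draw the patterns independently and uniformly. The number of patterns containing a given site is binomial with mean $kp/N\ge p\log N$. Chernoff's bound and a union bound give (i) with probability tending to one.

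For a given fine partition, a pattern has two sites in one part with probability at most $\binom p2\frac2m\le\frac1p$. By Hoeffding's inequality, (ii) fails for this partition with probability at most $\exp(-2k/\sqrt p)$. There are at most $(m+1)^N=\exp O(N\log p)$ fine partitions, and $k$ has order $Np$. Hence (ii) holds with probability tending to one.

Let $|y|$ be the number of ones in $y$. If $\big||y|-N/2\big|\le N^{2/3}$, the random patterns occur in $y$ independently, each with probability $(1+o(1))2^{-p}$. So the mean of $r(T=t)$ over the patterns tends to $\Pr(\Pi=t)$. Replacing one pattern changes $r(T=t)$ by at most $2^{1-p}$. By the Efron–Stein inequality its variance is $O(k4^{-p})=o(1)$. Thus the total variation distance between the laws of $T$ and $\Pi$ tends to zero in probability.

Finally, for fixed $j$, the mean of $E_r\binom Tj$ is at most

$$\frac{k^j}{j!}E_r\Big(\frac{|y|}N\Big)^{pj}\le\frac{\mu^j}{j!}\,E_r\,e^{pj(2|y|/N-1)}\le\frac{\mu^j}{j!}e^{p^2j^2/(2N)}.$$

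Markov's inequality now bounds $E_rT^{2s}$ by a constant with probability at least $1/2$. □

The next lemma says that a law with independent parts cannot suppress the patterns unless it is very far from uniform.

**Lemma 2.** *Let $\nu$ be a product law over the parts of a fine partition, with $D(\nu\|r)\le Np^{-7/2}$. Let $A$ be a set of at most $s$ patterns, and let $f:\mathbb N\to[0,1]$ be nonincreasing. Then, uniformly in $\nu$, $A$ and $f$,*

$$E_\nu f(|Z\setminus A|)\le Ef(\Pi)+o(1).\tag{2.1}$$

**Proof of Lemma 2.** Call site $i$ biased if $|\nu(y_i=1)-1/2|>1/p$. Since $r$ is a product law, the divergences of the one-site marginals sum to at most $D(\nu\|r)$. By Pinsker's inequality there are at most $Np^{-3/2}/2$ biased sites.

Discard the patterns in $A$, those containing a biased site, and those with two sites in one part. By Lemma 1, only $o(k)$ patterns are discarded. Let $T'$ count the remaining patterns that occur. Then

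$$T'\le|Z\setminus A|,\qquad r(T'\ne T)\le o(k)2^{-p}=o(1).$$

It therefore suffices to show that $E_\nu f(T')-E_rf(T')\to0$.

Replace the factors $\nu_B$ of $\nu$ by the uniform factors $r_B$, one part $B$ at a time. At the step for $B$, let $g(y_B)$ be the expectation of $f(T')$ over the other parts, under their current laws.

Flipping a site $i\in B$ changes $T'$ only if some remaining pattern through $i$ has ones at its other $p-1$ sites. These sites are not biased, and they lie in distinct parts other than $B$. The flip therefore changes $g$ by at most

$$b=\frac{2kp}N\Big(\frac12+\frac1p\Big)^{p-1}\le\frac{4e^2\mu p}N .$$

For a function with this bounded difference property, Marton's transportation inequality [14] states that

$$|E_{\nu_B}g-E_{r_B}g|\le b\sqrt{|B|\,D(\nu_B\|r_B)/2}.$$

Summing over $B$ and applying Cauchy–Schwarz, the total change is at most $b\sqrt{N D(\nu\|r)/2}=O(p^{-3/4})$. □

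The third lemma is a many-part version of a standard decomposition of circuits [10].

**Lemma 3.** *For large $N$, every circuit $Q$ of size $n$ satisfies*

$$Q(X_1=A,\,Y=y)=\sum_j\alpha_{A,j}\,\nu_{A,j}(y)\qquad(A\in\Lambda),\tag{2.2}$$

*where $j$ takes at most $(n+1)^m$ values, the $\alpha_{A,j}\ge0$ have total sum one, and each $\nu_{A,j}$ is a product law over a fine partition.*

**Proof of Lemma 3.** A parse tree starts at the root and keeps one child of each sum node and both children of each product node. Its value is the product of its coefficients and leaves. The circuit computes the sum of these values.

Go through a parse tree from the leaves upwards. Mark a node when at least $N/m$ observation leaves lie below it but below no previously marked node. At most $m$ nodes are marked. Cutting just above the marked nodes gives at most $m+1$ pieces, each with fewer than $2N/m$ observation leaves.

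Now fix the set of marked nodes, for which there are at most $(n+1)^m$ choices. Their scopes are distinct, and any two are nested or disjoint. They therefore determine how the pieces are attached and which variables each piece contains.

A parse tree produces these marks exactly when, within each piece, the threshold is reached at the top node if that node is marked, and nowhere else. This is a separate condition on each piece. Hence the parse trees with the given marks form a Cartesian product, and the sum of their values factors over the pieces. Fixing $x_1=A$, summing over the other labels and normalizing gives (2.2). □

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are LC-CRFs $q_N$, with $\Omega=\{0,1\}$, $N^{O(1)}$ labels and potentials of size $O(\log N)$, having the following properties. Let $P=rq_N$, and let $Q_0$ minimize $D(P\|\cdot)$ among plain HMMs. Let $Q$ be any sequence of circuits of size at most $\exp(N/\log^{10}N)$.*

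*(i) We have $D(P\|Q)\ge D(P\|Q_0)-o(1)$.*

*(ii) If $D(P\|Q)\le D(P\|Q_0)+o(1)$, then $\|Q-Q_0\|_{TV}\to0$.*

*(iii) Under the hypothesis of (ii), the following has $P$-probability at least $1-\varepsilon$ for large $N$: the MAP and MPM classifiers of $q_N$ get all $N$ labels right, and those of $Q$ get all $N$ labels wrong.*

In particular, (ii) and (iii) apply to the maximum likelihood fit in any family of such circuits that contains the plain HMMs.

**Proof of Theorem 1.**

*1. Constants.* Choose $\mu$ and $s\ge3$ so that $\Pr(2\le\Pi<s)>1-\varepsilon/2$. Let $J=\{0,2,3,\dots,s\}$. For $\lambda\ge1$ and $j\in J$, set

$$\kappa_t=\sum_{l\in J}\binom tl\lambda^l,\qquad f_j(t)=\frac{\lambda^j}{\kappa_{j+t}},\qquad c_j=Ef_j(\Pi).$$

Each $f_j$ is nonincreasing, with values in $(0,1]$.

As $\lambda\to\infty$, we have $f_0(t)\to1_{t\le1}$, and $f_j(t)\to1_{t=0}$ for $2\le j<s$. Thus $c_0\to(1+\mu)e^{-\mu}$, while $c_j\to e^{-\mu}$ for these $j$. Fix $\lambda$ so large that

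$$f_j(0)>1-\varepsilon/2\quad\text{and}\quad c_j<c_0\qquad(2\le j<s).\tag{2.3}$$

The Poisson identity $E\big[\binom\Pi j\phi(\Pi)\big]=\frac{\mu^j}{j!}E\phi(\Pi+j)$ gives

$$\sum_{j\in J}c_j\frac{\mu^j}{j!}=1.\tag{2.4}$$

*2. The LC-CRF.* The labels are the sets $A$ of patterns with $|A|\in J$, so $K=N^{O(1)}$. With $C_A=\bigcup_{a\in A}C_a$ and $L=\log(K^2N^2)$, define

$$V_i(A,A')=-L\,1_{A\ne A'},\qquad U_i(A,y_i)=-L\,1_{i\in C_A,\ y_i=0}+1_{i=1}|A|\log\lambda .$$

Write $\bar A$ for the constant sequence $(A,\dots,A)$, and let $G=\{(\bar A,y):A\in\Lambda,\ A\subset Z(y)\}$. On $G$ we have $w=\lambda^{|A|}$. For each $y$, the other sequences have total weight at most

$$\lambda^sK\big[(1+Ke^{-L})^{N-1}-1+e^{-L}\big]=O(1/N).$$

Consequently

$$1\le\kappa_T\le\kappa(y)\le\kappa_T+O(1/N),\qquad P(G)\to1.\tag{2.5}$$

*3. A candidate for the optimum.* Define

$$Q^*(x,y)=\zeta^{-1}c_{|x_1|}\lambda^{-|x_1|}\,r(y)\,w(x,y),$$

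where $\zeta$ normalizes. This is a plain HMM, namely that of [3] after a change of $U_1$. By Lemma 1(iii) and (2.4),

$$\zeta=\sum_{j\in J}c_jE_r\binom Tj+O(1/N)\to1.$$

Let $h=P/Q^*=\zeta\lambda^{|x_1|}/(c_{|x_1|}\kappa(y))$. By (2.5), $h\le C$ and $1/h\le C\kappa(y)$ everywhere, and

$$h(\bar A,y)\le\zeta\,\frac{f_{|A|}(|Z\setminus A|)}{c_{|A|}}\quad\text{on }G.\tag{2.6}$$

*4. The first-order optimality condition.* Let $\mathcal E=\{y:Q(y)\le Nr(y)\}$, and let $H=G\cap\{Y\in\mathcal E\}$. Since $r(\mathcal E^c)\le1/N$, we have $P(H)\to1$. We claim that

$$E_Q[h1_H]\le1+o(1).\tag{2.7}$$

Let $n$ be the size of $Q$, and apply Lemma 3. The terms with $\alpha_{A,j}<1/(NK(n+1)^m)$ have total mass at most $1/N$, so they contribute $o(1)$.

Any other term $\nu=\nu_{A,j}$ satisfies $\nu\le e^{M}r$ on $\mathcal E$, where

$$M=\log\big(N^2K(n+1)^m\big)=O(N/p^7).$$

Let $\mathcal E'$ be the event that $\nu_B\le Ne^Mr_B$ for every part $B$ of its partition. If $y\in\mathcal E$ violates this inequality for $B$, the likelihood ratio of the remaining parts is less than $1/N$. The latter event has $\nu$-probability at most $1/N$. Hence $\nu(\mathcal E\setminus\mathcal E')\le(m+1)/N$.

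If $\nu(\mathcal E')\le1/N$, it follows that $\nu(\mathcal E)=o(1)$. Otherwise $\nu(\cdot|\mathcal E')$ is a product law over the same partition, and its divergence from $r$ is at most

$$\log N+(m+1)(M+\log N)=O(N/p^4).$$

Lemma 2 then applies to it. In both cases, uniformly over the terms,

$$E_\nu\big[f_{|A|}(|Z\setminus A|)1_{\mathcal E}\big]\le c_{|A|}+o(1).$$

Summing with the weights $\alpha_{A,j}$ and using (2.6) proves (2.7).

*5. Proof of (i) and (ii).* We may assume that $Q>0$, since otherwise $D(P\|Q)=\infty$. Put $R=Q/Q^*$. Then $E_P[R1_H]=E_Q[h1_H]\le1+o(1)$, and $E_PR=E_Qh\le C$. By Jensen's inequality,

$$E_P[1_{H^c}\log R]\le P(H^c)\log\frac C{P(H^c)}=o(1).$$

Therefore

$$D(P\|Q)-D(P\|Q^*)=-E_P\log R\ \ge\ E_P\big[(R-1-\log R)1_H\big]-o(1).\tag{2.8}$$

The last expectation is nonnegative, and $D(P\|Q^*)\ge D(P\|Q_0)$. This proves (i).

Under the hypothesis of (ii), inequality (2.8) forces $R\to1$ in $P$-probability. Every event $\mathcal B$ satisfies

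$$Q^*(\mathcal B)=E_P[1_{\mathcal B}/h]\le C\sqrt{P(\mathcal B)\,E_r\kappa^2},$$

and $E_r\kappa^2$ is bounded by Lemma 1(iii). So $R\to1$ in $Q^*$-probability as well, and

$$\|Q-Q^*\|_{TV}=E_{Q^*}(1-R)_+\to0.$$

The same argument applies to $Q_0$, which is a circuit of polynomial size. This proves (ii).

*6. Proof of (iii).* By (2.3) there is a constant $\gamma>0$ such that, for large $N$ and every $y$ with $T(y)<s$,

$$Q^*(\bar\emptyset,y)\ge Q^*(X_i=A,Y=y)+\gamma r(y)\qquad\text{for all }i\text{ and all }A\ne\emptyset .$$

For such $y$, both classifiers of $Q$ return $\bar\emptyset$ unless $\sum_x|Q-Q^*|(x,y)\ge\gamma r(y)$. The exceptional $y$ have $r$-probability at most $2\|Q-Q^*\|_{TV}/\gamma=o(1)$.

On the other hand, if $2\le T(y)<s$, then (2.3) and (2.5) give $q_N(\overline{Z(y)}\,|y)>1-\varepsilon/2>1/2$ for large $N$. Both classifiers of $q_N$ then return $\overline{Z(y)}$, and $Z(y)\neq\emptyset$. The event $\{2\le T<s,\ X=\bar Z\}$ has limiting probability greater than $(1-\varepsilon/2)^2>1-\varepsilon$. This proves (iii). □

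**Remark 1**

The correct label is usually the list of patterns present in $y$. Up to negligible mass, $Q^*$ is the naive Bayes model that draws a list, plants its patterns, and fills the other sites with fair bits. The filling creates further patterns by accident. Lemmas 2 and 3 show that a circuit of the permitted size cannot prevent these accidents.

**Remark 2**

The law $P$ is itself an HMM with $K2^N$ states: take $S_i=(Y_{1:N},X_i)$. So $N/\log^{10}N$ cannot be replaced by $N$. Also, by [3], some plain HMM has posterior exactly $q_N$. The failure in (iii) is thus caused entirely by the training criterion.

## 3. The number of states for a fixed LC-CRF

We now fix potentials $V_i=V$ and $U_i=U$, and put $d=K-1$. Constants may depend on these potentials and on the source, but not on $N$.

Define positive matrices $M_y(a,b)=\exp[V(a,b)+U(b,y)]$ for $y\in\Omega$. For a word $u$, let $M_u$ be the corresponding product. Then

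$$\kappa(y)=\alpha(y_1)M_{y_2\cdots y_N}\mathbf 1,$$

where $\alpha(y_1)$ is the row vector $e^{U(\cdot,y_1)}$.

Put $\xi_u=M_u\mathbf 1$ and $\chi_u=\mathbf 1^TM_u/(\mathbf 1^TM_u\mathbf 1)$. Birkhoff's contraction theorem [15] gives $\rho<1$ such that, for nonempty $u$,

$$M_u(a,b)=\xi_u(a)\chi_u(b)\big(1+O(\rho^{|u|})\big).\tag{3.1}$$

The ratios between entries of $\xi_u$, and between entries of $\chi_u$, are uniformly bounded.

We extend the filter to complex vectors, as in [16, 17]. Let

$$\mathcal D=\Big\{\alpha\in\mathbb C^K:\ \sum_a\alpha_a=1,\ \ \operatorname{Re}(\alpha_a\bar\alpha_b)>0\text{ for all }a,b\Big\},\qquad F_u(\alpha)=\frac{\alpha M_u}{\alpha\xi_u}.$$

Note that $F_{uv}=F_v\circ F_u$. The set $\mathcal D$ is open in an affine space of dimension $d$. It is connected, being the image of the convex set $\{\theta:|\operatorname{Im}(\theta_a-\theta_b)|<\pi/2\text{ for all }a,b\}$ under $\theta\mapsto e^\theta/\sum_a e^{\theta_a}$.

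On $\overline{\mathcal D}$ we have $|\alpha_a|^2\le\operatorname{Re}\alpha_a$. Hence $\mathcal D$ is bounded, and $\operatorname{Re}(\alpha\xi)\ge\min\xi$ for every positive vector $\xi$. Moreover,

$$\operatorname{Re}\big[(\alpha M_y)_a\overline{(\alpha M_y)_b}\big]\ge(\min M_y)^2 .$$

Together with (3.1), these facts give, for nonempty $u$,

$$F_u(\overline{\mathcal D})\subset\mathcal D,\qquad F_u=\chi_u+O(\rho^{|u|})\ \text{ uniformly on }\mathcal D.\tag{3.2}$$

### 3.1. An HMM with the exact posterior and almost the prescribed observations

We approximate $1/\kappa$ by a sum of products of nonnegative terms. Positivity will come from an invariant polyhedral cone, as in HMM realization theory [18].

**Theorem 2.** *Let $r$ be the observation law of an HMM with a fixed number of states. For all integers $N,t\ge1$ there is an HMM $Q$ with at most $Ct^d$ states such that, for every $y$,*

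$$Q(x,y)=Q(y)\,q(x|y),\qquad e^{-3N2^{-t}}r(y)\le Q(y)\le e^{3N2^{-t}}r(y).\tag{3.3}$$

**Proof of Theorem 2.** Call *centres* the vectors $\chi_u$ and the normalized vectors $\alpha(y_1)$. They lie in a compact subset of $\mathcal D$. Write points near a centre $\eta$ as $\eta+z$, where $\sum_az_a=0$ and $z$ is identified with its first $d$ coordinates. For a nonempty word $u$, set

$$G(z)=\frac{\eta\xi_u}{(\eta+z)\xi_u},\qquad H(z)=F_u(\eta+z)-\chi_u,\qquad \mathcal L_{\eta,u}f=\frac{G\cdot(f\circ H)}{\eta\xi_u}.$$

For every word $v$, the operator $\mathcal L_{\eta,u}$ sends the function $1/((\chi_u+z)\xi_v)$ to $1/((\eta+z)\xi_{uv})$.

On a polydisc of fixed radius, $G$ is uniformly bounded, $G(0)=1$, and $H=O(\rho^{|u|})$. Both have real Taylor coefficients. For $f=\sum_If_I(z/\delta)^I$, use the submultiplicative norm $\|f\|=\sum_I2^{|I|}|f_I|$.

By Cauchy's estimates, we can fix $\delta$ so small that $\|G-1\|\le1/20$ for all $\eta$ and $u$. We can then fix $\ell$ so large that $\|H_j/\delta\|\le1/20$ for all $j\le d$ whenever $|u|=\ell$. For these words, $H$ maps the real cube $[-\delta,\delta]^d$ into itself, and $\mathcal L_{\eta,u}$ preserves pointwise inequalities on that cube.

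Call *generators* the $O(t^d)$ functions

$$1\qquad\text{and}\qquad1\pm(z/\delta)^I,\quad1\le|I|\le t .$$

Let $e$ be a generator, let $|u|=\ell$, and put $f=G\cdot(e\circ H)$. Then $\|f-1\|\le(21/20)^2-1<1/8$. The Taylor polynomial of $f$ of degree $t$ equals

$$\Big(f_0-\sum_{1\le|I|\le t}|f_I|\Big)+\sum_{1\le|I|\le t}|f_I|\big(1+\operatorname{sgn}(f_I)(z/\delta)^I\big),$$

which is a nonnegative combination of generators. On the real cube, $f\ge7/8$ and the remainder is at most $2^{-t}/8$. We thus obtain numbers $\tau_{\eta,u}(e',e)\ge0$ such that, on the cube,

$$(1-2^{-t})\,\mathcal L_{\eta,u}e\ \le\ \sum_{e'}\tau_{\eta,u}(e',e)\,e'\ \le\ (1+2^{-t})\,\mathcal L_{\eta,u}e.\tag{3.4}$$

For $e=1$, this also works when $|u|<\ell$.

Cut $y_2\cdots y_N$ into words $u_1,\dots,u_J$ of length $\ell$, the last one possibly shorter. Let $\eta_0$ be the normalized $\alpha(y_1)$, and let $\eta_j=\chi_{u_j}$. With $e_J=1$, define

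$$g(y)=\frac1{\alpha(y_1)\mathbf 1}\sum_{e_0,\dots,e_{J-1}}\ \prod_{j=1}^J\tau_{\eta_{j-1},u_j}(e_{j-1},e_j).$$

Apply (3.4) from the last word to the first, and evaluate at $z=0$, where all generators equal one. This gives

$$(1-2^{-t})^N\le g(y)\kappa(y)\le(1+2^{-t})^N.$$

The law $Q\propto r(y)g(y)w(x,y)$ therefore satisfies (3.3).

It remains to count states. At site $i$, record the state of the source, the pair $(x_i,y_i)$, the current centre and generator, and the letters already read in the current word. At most $|\Omega|^\ell+|\Omega|$ centres are used, so there are $O(t^d)$ records. The weight $rgw$ is a sum, over sequences of records, of products of nonnegative functions of consecutive records. By the backward recursion in the Lemma of [3], such a product normalizes to a Markov chain, once records of zero probability are removed. □

### 3.2. Optimality of the exponent

We call the LC-CRF *nondegenerate* if the matrix $(e^{V(a,b)})$ is invertible and there are two observation values, denoted $0$ and $1$, for which the numbers

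$$U(a,1)-U(a,0)-U(K,1)+U(K,0),\qquad1\le a\le d,$$

are linearly independent over $\mathbb Q$. When $|\Omega|\ge2$, this holds for Lebesgue-almost all potentials. We assume it from now on.

Let $\pi$ and $\psi$ be the left and right Perron vectors of $M_0$, with $\pi\mathbf 1=\pi\psi=1$. Let $B$ be $M_0$ divided by its Perron eigenvalue. In the chart $z=\alpha/(\alpha\psi)-\pi$, the map $F_0$ becomes $z\mapsto zB$ on the space $\{z:z\psi=0\}$. This linear map is invertible and has spectral radius less than one.

The main difficulty is that the filter may live on a very thin fractal. The next two lemmas show that a polynomial nevertheless cannot be too small on it. Lemma 4 has a precedent for self-affine curves [19].

**Lemma 4.** *No proper analytic subset of $\mathcal D$ contains all the points $F_u(\pi)$.*

**Proof of Lemma 4.** Consider the semigroup generated by $M_0$, $M_1$ and the nonzero scalars. Its Zariski closure in $GL_K(\mathbb C)$ is a group, and so contains the diagonal matrix $M_0^{-1}M_1$. By nondegeneracy, no nontrivial character of the diagonal torus is trivial both on this matrix and on the scalars. The closure therefore contains the whole torus. Since $\pi$ has no zero entry, no nonzero homogeneous polynomial vanishes at all the vectors $\pi M_u$. Equivalently, no nonzero polynomial in $z$ vanishes on the orbit $\{F_u(\pi)\}$.

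Suppose that a proper analytic subset contains the orbit. Then there is a nonzero holomorphic germ $f$ at $z=0$ such that $f(zB^j)=0$ for each orbit point $z$ and all sufficiently large $j$. Let $l$ be its order of vanishing. Let $\sigma_-$ and $\sigma_+$ be the smallest and largest moduli of the eigenvalues of $B$ on $\{z\psi=0\}$. Choose $l'\ge l$ with $\sigma_+^{l'+1}<\sigma_-^l$.

Split the Taylor polynomial of $f$ of degree $l'$ as $f_++f_-$, according to the generalized eigenspaces of composition with $B$. Here $f_+$ collects the eigenvalues of modulus at least $\sigma_-^l$. It contains the whole degree $l$ part of $f$, so $f_+\ne0$.

Along $zB^j$, both $f_-$ and the Taylor remainder are $O(b^j)$ for some $b<\sigma_-^l$. Hence $f_+(zB^j)=O(b^j)$. But this sequence is a linear combination of sequences $j^i\lambda^j$ with $|\lambda|\ge\sigma_-^l$, so it is identically zero. Taking $j=0$ shows that $f_+$ vanishes on the orbit, a contradiction. □

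We use two classical facts about plurisubharmonic (psh) functions $\phi\not\equiv-\infty$ on a domain.

- *Siu's theorem* [20]. The Lelong number of $\phi$ at $\alpha$ is $\lim_{\epsilon\to0}\big(\sup_{|\alpha'-\alpha|<\epsilon}\phi(\alpha')\big)/\log\epsilon$. For each $\vartheta>0$, the points where it is at least $\vartheta$ form a proper analytic subset.
- *Compactness and Hartogs' lemma* [21, Section 3.2]. A sequence of nonpositive psh functions either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{loc}$ to a psh function. Under this convergence, the supremum over a compact set is upper semicontinuous.

The supremum over an open set is lower semicontinuous under the same convergence, because it equals the essential supremum.

Lemma 5 is the polynomial inequality that characterizes non-pluripolar sets [22]. Its proof repeatedly halves a doubling index, an idea familiar from propagation of smallness [23].

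**Lemma 5.** *There is $C$ such that, for $t\ge1$, $\ell\ge Ct$ and every polynomial $f$ of degree at most $t$,*

$$\sup_{\mathcal D}|f|\le e^{Ct}\max_{|u|=\ell}|f(\chi_u)|.\tag{3.5}$$

**Proof of Lemma 5.** For $\phi$ psh and bounded above on $\mathcal D$, put

$$s_u(\phi)=\sup_{F_u(\mathcal D)}\phi,\qquad\omega(\phi)=s_\emptyset(\phi)-s_0(\phi).$$

The sets $F_u(\mathcal D)$ are open, since the matrices are invertible. Also $\omega(\phi\circ F_u)=s_u(\phi)-s_{0u}(\phi)$.

We claim that there is $C_1$ with the following property. If $\tau>0$ and $\omega(\phi)\le\tau$, then some nonempty word $u$ satisfies

$$\omega(\phi\circ F_u)\le\tau/2,\qquad s_u(\phi)\ge s_\emptyset(\phi)-C_1\tau.\tag{3.6}$$

We may normalize so that $\tau=1$ and $s_\emptyset(\phi)=0$. Then $\phi$ belongs to the compact family $\mathcal F$ of nonpositive psh functions whose supremum on $F_0(\overline{\mathcal D})$ is at least $-1$.

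The map $F_0$ fixes $\pi$ and has a Lipschitz local inverse there. So there is $\sigma\in(0,1)$ such that, for every word $v$, the set $F_{0^jv}(\mathcal D)$ contains a ball of radius $c_v\sigma^j$ about $F_v(\pi)$, with $c_v>0$.

Take $\phi\in\mathcal F$. By Siu's theorem and Lemma 4, we can choose $v$ so that the Lelong number of $\phi$ at $F_v(\pi)$ is less than $1/(5|\log\sigma|)$. With $u_j=0^jv$, this gives $s_{u_j}(\phi)\ge-j/5-O(1)$. Hence some $j\ge1$ satisfies

$$s_{u_{j-1}}(\phi)-s_{u_{j+1}}(\phi)<1/2 .$$

The set $F_{u_j}(\mathcal D)$ is relatively compact in $F_{u_{j-1}}(\mathcal D)$. By the two semicontinuity properties, every $\phi'\in\mathcal F$ close enough to $\phi$ satisfies

$$s_{u_j}(\phi')-s_{u_{j+1}}(\phi')<1/2,\qquad s_{u_j}(\phi')\ge s_{u_{j+1}}(\phi)-1>-\infty .$$

Finitely many such neighbourhoods cover $\mathcal F$, which proves the claim.

Now take $\phi=\log|f|$, with $f$ not identically zero on $\mathcal D$. Since $\mathcal D$ is bounded and $F_0(\mathcal D)$ contains a ball, Cauchy's estimates give $\omega(\phi)\le C_2t$. Iterate (3.6) with $\tau=C_2t,\ C_2t/2,\dots$. This produces arbitrarily long words $u$ with

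$$\sup_{F_u(\mathcal D)}|f|\ge e^{-2C_1C_2t}\sup_{\mathcal D}|f| .$$

Passing to a suffix only enlarges $F_u(\mathcal D)$, so we may take $|u|=\ell$. By (3.2) and Cauchy's estimates, $f$ differs from $f(\chi_u)$ on $F_u(\mathcal D)$ by $O(\rho^\ell)\sup_{\mathcal D}|f|$. This gives (3.5) once $\ell\ge Ct$. □

Lemmas 4 and 5 also hold for the transposed matrices, whose Zariski closure contains the same torus. Define

$$z_u=\frac{\chi_u}{\chi_u\psi}-\pi,\qquad z'_v=\frac{\xi_v}{\pi\xi_v}-\psi,\qquad\Gamma(u,v)=\frac1{1+z_uB^mz'_v},$$

where the integer $m$ is chosen in the next lemma. Up to a positive factor depending on $u$ and another depending on $v$, $\Gamma(u,v)$ equals $1/(\chi_uM_0^m\xi_v)$.

**Lemma 6.** *There are $m\ge1$ and $C_0$ such that the following holds for all integers $t\ge1$ and $\ell\ge C_0t$. Every matrix indexed by $\Omega^\ell\times\Omega^\ell$ that is entrywise within $e^{-C_0t}$ of $\Gamma$ has rank at least $R=\binom{t+d}d$.*

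**Proof of Lemma 6.** Choose dual bases of the spaces $\{z\psi=0\}$ and $\{\pi z'=0\}$. A polynomial of degree at most $T$ in $z$ is a polynomial of degree at most $T$ in $\alpha$, divided by $(\alpha\psi)^T$. The modulus of $\alpha\psi$ is bounded above and below on $\mathcal D$. So Lemma 5 and Cauchy's estimates give a constant $C_3$ such that, for $\ell\ge C_3T$,

$$\sum_I|f_I|\le e^{C_3T}\max_{|u|=\ell}|f(z_u)|\qquad\text{for }f=\sum_{|I|\le T}f_Iz^I.\tag{3.7}$$

The same holds with the points $z'_v$.

Fix $m$ so that $|z_uB^mz'_v|\le e^{-2C_3-1}$ for all $u,v$. The geometric series gives

$$\Gamma(u,v)=\sum_{|I|\le T}\gamma_I\,z_u^I\,(B^mz'_v)^I+O\big(e^{-(2C_3+1)T}\big),\qquad\gamma_I=(-1)^{|I|}\frac{|I|!}{I!}.$$

Let $|I|,|J|\le t\le T$. By (3.7) and the Hahn–Banach theorem, there are weights $a_I(u)$ with $\sum_u|a_I(u)|\le e^{C_3T}$ such that $\sum_ua_I(u)f(z_u)=f_I$ whenever $\deg f\le T$.

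In the same way there are weights $b_J(v)$ that extract the coefficient of $(B^mz')^J$ and divide it by $\gamma_J$. The fixed linear change of variables preserves degrees, so we can take $\sum_v|b_J(v)|\le C_4^te^{C_3T}$. Hence

$$\sum_{u,v}a_I(u)\,\Gamma(u,v)\,b_J(v)=1_{I=J}+O(C_4^te^{-T}).$$

Take $T$ to be a large constant multiple of $t$, so that the error is at most $1/(4R)$. If $C_0$ is large enough, perturbing each entry of $\Gamma$ by at most $e^{-C_0t}$ adds an error of at most $1/(4R)$. The resulting $R\times R$ matrix is strictly diagonally dominant, hence invertible. The perturbed matrix therefore has rank at least $R$. □

**Theorem 3.** *Let the LC-CRF be nondegenerate, and let $r$ be a homogeneous Markov chain with positive initial and transition probabilities. There is $C$ such that, whenever $N\ge Cn^{1/d}$, every HMM $Q$ with $n$ states satisfies*

$$\sum_{x,y}\sqrt{P(x,y)Q(x,y)}\le\exp\big(-Ne^{-Cn^{1/d}}\big).\tag{3.8}$$

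**Proof of Theorem 3.** Let $t=\lceil dn^{1/d}\rceil$, so that $\binom{t+d}d>n$. Let $\ell$ be a large constant multiple of $t$. Divide the sites after the first into blocks of length $2\ell+m$, possibly with a remainder.

Fix a block and condition on all labels and observations before it. For $u,v\in\Omega^\ell$, let $\hat P(u,v)$ be the conditional probability under $P$ that the block has observations $u0^mv$ and all labels equal to $1$. If this past has positive $Q$-probability, define $\hat Q(u,v)$ likewise. Conditioning on the hidden state at the end of $u$ shows that $\hat Q$ has rank at most $n$.

Let $\alpha$ be the forward vector of the past observations, and let $y'$ range over the observations after the block. The factors of $r$ and $w$ that involve the block split into a function of $u$ times a function of $v$. Summing over the later labels, we find that, up to such factors, $\hat P(u,v)$ equals

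$$\sum_{y'}r(y'|v_\ell)\,\frac{\xi_{y'}(1)}{\alpha M_uM_0^mM_v\xi_{y'}} .$$

By (3.1), the denominator is

$$(\alpha\xi_u)\,(\chi_uM_0^m\xi_v)\,(\chi_v\xi_{y'})\,\big(1+O(\rho^\ell)\big).$$

Hence there are positive functions $\phi_1,\phi_2$ such that, uniformly over the block and its past,

$$\hat P(u,v)=\phi_1(u)\phi_2(v)\,\Gamma(u,v)\big(1+O(\rho^\ell)\big).\tag{3.9}$$

Changing the contents of the block changes each of $r$, $w$ and $\kappa$ by a factor of at most $e^{C\ell}$. So every conditional probability of the block is at least $e^{-C\ell}$, and consequently $\phi_1\phi_2\ge e^{-C\ell}$.

The matrix $\hat Q/(\phi_1\phi_2)$ has rank at most $n$. By Lemma 6, one of its entries differs from $\Gamma$ by more than $e^{-C_0t}$. With $\ell/t$ a large enough constant, (3.9) shows that $\hat P/(\phi_1\phi_2)$ is within $e^{-C_0t}/2$ of $\Gamma$. Thus $|\hat P-\hat Q|\ge e^{-Ct}$ at some entry.

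For two laws $P',Q'$ we have $1-\sum\sqrt{P'Q'}\ge\frac18\max|P'-Q'|^2$. So the two conditional laws of the block satisfy $\sum\sqrt{P'Q'}\le1-e^{-Ct}$, whatever the past. Summing over the blocks from last to first gives

$$\sum_{x,y}\sqrt{PQ}\le\big(1-e^{-Ct}\big)^{\lfloor(N-1)/(2\ell+m)\rfloor},$$

which implies (3.8). □

**Corollary.** *Under the hypotheses of Theorem 3, formula (1.4) holds. Moreover, for $e^{-N}\le\varepsilon\le1/2$, the least number of states of an HMM $Q$ with $\|P-Q\|_{TV}\le\varepsilon$ is*

$$\Theta\big(\log^{K-1}(N/\varepsilon)\big).$$

*The order is the same if the posterior of $Q$ is required to equal $q$.*

**Proof of Corollary.** Theorem 2 gives $D(P\|Q)\le3N2^{-t}$ and $\|P-Q\|_{TV}\le3N2^{-t}$ with $Ct^d$ states. This proves both upper bounds.

The lower bound in (1.4) follows from (3.8) and $D(P\|Q)\ge-2\log\sum\sqrt{PQ}$.

Suppose finally that $\|P-Q\|_{TV}\le\varepsilon$, so that $\sum\sqrt{PQ}\ge1-\varepsilon$. If $N\ge Cn^{1/d}$, then (3.8) gives $Ne^{-Cn^{1/d}}\le1.4\,\varepsilon$, whence $Cn^{1/d}\ge\frac12\log(N/\varepsilon)$. Otherwise $Cn^{1/d}>N\ge\frac12\log(N/\varepsilon)$. □

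**Remark 3**

In the setting of Theorem 2, let $Q$ be the maximum likelihood HMM with $n$ states, for large $n$. By the chain rule, the mean divergence from $q$ to its posterior is at most $Ne^{-cn^{1/d}}$. By Pinsker's inequality, its Bayesian classifier for any loss in $[0,1]$ has excess risk at most $(2Ne^{-cn^{1/d}})^{1/2}$. For a fixed homogeneous LC-CRF, polylogarithmically many states therefore suffice to repair generative training.

## 4. Discussion

HMMs and LC-CRFs describe the same posteriors, but this does not make their training criteria interchangeable. Once the law of the observations is prescribed, a generative model has to reproduce the factor $1/\kappa(y)$. For a fixed nondegenerate homogeneous LC-CRF, this costs $\Theta(\log^{K-1}(N/\varepsilon))$ states. When the labels and potentials may grow with $N$, it can cost almost as much as tabulating all inputs. Below that size, maximum likelihood can turn a nearly perfect classifier into one that is nearly always wrong.

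The results have some limits. Theorem 1 is an asymptotic worst-case statement, and we have not optimized the power of the logarithm. The constants in Section 3 depend on the LC-CRF. Theorem 3 bounds the error on the joint law, not the classification error. Two natural questions remain: the exact exponent for degenerate LC-CRFs, and the exact excess risk of the maximum likelihood HMM in the homogeneous case.
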